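# How often can the minimizer of a ratio of quadratic functions jump as the ellipsoid grows?

Claude

*Autonomous unpublished manuscript*

**Abstract** We follow the set of global minimizers of a ratio of two indefinite quadratic functions over the ellipsoid $\|Lx\|^2\le\rho$ as $\rho$ grows. Here $L$ is an $r\times n$ matrix of rank $r$, and we assume the conditions of Beck and Teboulle under which the problem is well defined and its minimum is attained. We prove that this set has at most $r(2n-r+1)/2$ discontinuities. For regularized total least squares (RTLS) it has at most $\delta(L)$, the number of pairs of unequal eigenvalues of $L^TL$. These counts are the only restrictions: for every $L$, any set of radii whose cardinality respects the bound is the exact set of discontinuities of an instance of the corresponding class. In particular, with first-difference regularization the RTLS solution jumps $n(n-1)/2$ times on a nonempty open set of data.

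**Keywords** Quadratic fractional programming · Regularized total least squares · Regularization path · Hard case · Matrix pencils

**Mathematics Subject Classification** 90C32 · 90C31 · 65F22 · 15A22

## 1 Introduction

A norm-constrained problem is seldom solved only once. The right size of the constraint is usually unknown, so one computes solutions for several sizes and chooses among them. Warm starts, interpolation and root-finding rules for this parameter all rely on the solutions moving continuously.

For the trust region problem the solution set does depend continuously on the radius, even when the objective is indefinite. We examine the larger class

$$\text{(RQ)}\qquad \varphi(\rho)=\min\Big\{f(x)=\frac{f_1(x)}{f_2(x)}:\ \|Lx\|^2\le\rho\Big\},$$

where $f_1,f_2$ are real quadratic functions on $\mathbb R^n$ and $L\in\mathbb R^{r\times n}$ has rank $r\ge1$. Beck and Teboulle [3] gave a condition under which the minimum is attained and showed that (RQ) then has an exact semidefinite reformulation. Thus each individual problem is essentially convex. We ask how the solutions for different values of $\rho$ fit together. We refer to $\rho$ as the radius, and call it a *jump* if the solution set is discontinuous there.

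### 1.1 Motivation

The main example of (RQ) is the regularized total least squares problem [2,5,15],

$$\text{(RTLS)}\qquad \min\Big\{\frac{\|Ax-b\|^2}{1+\|x\|^2}:\ \|Lx\|^2\le\rho\Big\},$$

which is used for ill-posed systems with errors in both $A$ and $b$. The radius is selected by solving a sequence of such problems [9]. Jumps occur already in two variables.

**Example 1** Let $L=(1\ \ 0)$, $f_1(x)=(x_2-x_1-1)^2+x_2^2+2$ and $f_2(x)=1+\|x\|^2$. Then

$$f_1(x)-f_2(x)=(x_2-x_1-1)^2+(1-x_1^2).$$

Hence for $\rho=1$ the optimal value is $1$, attained exactly at $(1;2)$ and $(-1;0)$. By Lemma 2 below, the solution tends to the first point as $\rho\uparrow1$ and to the second as $\rho\downarrow1$. Enlarging the feasible set makes the norm of the solution drop abruptly.

There is also an algorithmic reason to locate jumps. The superlinear convergence theorem in [3], for the iteration of [15], assumes that a certain Lagrangian Hessian is positive definite (condition (4.11) there). This assumption fails at every jump.

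### 1.2 Main contributions

Let $s_1,\dots,s_n$ be the eigenvalues of $L^TL$, and put

$$\delta(L)=\#\{(i,j):\ i<j,\ s_i\ne s_j\}.$$

We work under the two hypotheses of [3], which are recalled in Sect. 2. In Sect. 3 we prove, without any genericity assumption, that (RQ) has at most $r(2n-r+1)/2$ jumps and that (RTLS) has at most $\delta(L)$. In Sect. 4 we prove the converse for every $L$: any set of radii within the bound is the jump set of some instance. Each of these jumps can be made to cross almost the whole ellipsoid in the seminorm $\|L\cdot\|$, and their number is stable under small perturbations of the data. For (RTLS) this gives the following exact values.

| Regularization matrix $L$ | Largest number of jumps |
|---|---|
| identity | $0$ |
| selection of $r$ coordinates | $r(n-r)$ |
| first differences | $n(n-1)/2$ |

These are worst-case results. Our extremal instances are strongly graded, and we make no claim about the frequency of jumps for typical data.

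The mechanism behind a single jump is familiar. It is the hard case of trust region methods [12]. For (RTLS) with a fixed radius, Lampe and Voss [8] showed that a multiple smallest eigenvalue can make the scalar equation for the multiplier discontinuous. The failure of continuous selections for ball-constrained quadratic problems under perturbation of the data is treated in [16]. To our knowledge, the number of jumps along the path of (RQ) or (RTLS) has not been studied. The closest result in spirit is the exact worst-case count of the pieces of the Lasso path, due to Mairal and Yu [10].

Algebraically, the hard case is a rectangular two-parameter eigenvalue problem. Shapiro and Shapiro [14] showed that a generic problem of this size has $n(n+1)/2$ complex solutions. Our pencil (3.1) is a form of Alsubaie's compression of such problems to symmetric tensors, as presented in [6]. We must also handle singular pencils, for which the hard case may persist over an interval of radii. For generic RTLS data the solutions are contact points of a hyperbolic plane curve with an interlacing curve, and Kummer, Naldi and Plaumann [7] study when these can all be real for a given curve. Here the curve may be chosen, but $L$ is fixed, and the contact points must all be real, correspond to global minimizers, and occur at prescribed radii.

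### 1.3 Notation

We write $f_i(x)=x^TA_ix+2b_i^Tx+c_i$ with $A_i$ symmetric, $B=L^TL$, and

$$R_i=\begin{pmatrix}c_i&b_i^T\\ b_i&A_i\end{pmatrix}\ (i=1,2),\qquad R_3(\rho)=\begin{pmatrix}-\rho&0\\0&B\end{pmatrix}.$$

Coordinates of $\mathbb R^{n+1}$ are numbered $0,\dots,n$, and $e_0$ is the first unit vector. A semicolon stacks entries in a column. The symmetric matrices of order $n$ form the space $\mathbb S^n$. For $Y\succ0$, $\lambda_{\min}(X,Y)$ is the minimum of $x^TXx/x^TYx$.

## 2 The solution path

### 2.1 Problem formulation and basic properties

The following hypotheses are Assumption 1 and condition [SC] of [3]. They are in force in Sects. 2 and 3, and will be verified for the instances of Sect. 4.

**Assumption 1** The set $\mathcal I$ of radii $\rho>0$ for which $R_2+\eta R_3(\rho)\succ0$ for some $\eta\ge0$ is nonempty.

**Assumption 2** Either $r=n$, or

$$\lambda_{\min}(\hat F^TR_1\hat F,\hat F^TR_2\hat F)<\lambda_{\min}(F^TA_1F,F^TA_2F),\tag{2.1}$$

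where the columns of $F$ are an orthonormal basis of $\ker L$ and $\hat F=\operatorname{diag}(1,F)$.

The set $\mathcal I$ is an interval $(0,\bar\rho)$, and only radii in $\mathcal I$ are considered for (RQ). If $R_2\succ0$, as in (RTLS), then $\bar\rho=\infty$. By [3, Proposition 1, Lemma 2, Theorem 1], $f_2$ is positive on the feasible set, and there is $x_0\in\ker L$, independent of $\rho$, such that the feasible points with $f(x)\le f(x_0)$ form a compact set. Thus the solution set $S(\rho)$ is nonempty, compact and locally bounded in $\rho$.

**Definition 1** A radius $\rho\in\mathcal I$ is a *jump* if $S$ is discontinuous at $\rho$ in the Hausdorff metric.

For real $\alpha,\beta,\rho$, put $H=A_1-\alpha A_2+\beta B$, $h(\alpha)=b_1-\alpha b_2$ and

$$Q(\alpha,\beta,\rho)=R_1-\alpha R_2+\beta R_3(\rho)=\begin{pmatrix}c_1-\alpha c_2-\beta\rho&h^T\\ h&H\end{pmatrix}.$$

Note that $Q\succeq0$ implies $h\perp\ker H$, and that

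$$f_1(x)-\alpha f_2(x)=(1;x)^TQ(1;x)-\beta(\|Lx\|^2-\rho).\tag{2.2}$$

A *multiplier* at $\rho$ is a number $\beta\ge0$ with $Q(\varphi(\rho),\beta,\rho)\succeq0$. The next lemma collects standard facts; compare [3,11].

**Lemma 1** *Let $\rho\in\mathcal I$.*

*(i) If $\rho_k\to\rho$ and $x_k\in S(\rho_k)$, then $\varphi(\rho_k)\to\varphi(\rho)$ and all cluster points of $\{x_k\}$ lie in $S(\rho)$. In particular, there are at least two solutions at a jump.*

*(ii) A multiplier exists. For every multiplier $\beta$, with $\alpha=\varphi(\rho)$,*

$$S(\rho)=\{x:\ Hx+h=0,\ \|Lx\|^2\le\rho,\ \beta(\|Lx\|^2-\rho)=0\},\tag{2.3}$$

*each solution satisfies $Q(1;x)=0$, and $L$ is injective on $\ker H$.*

*(iii) If $\beta\ge0$, $Q(\alpha,\beta,\rho)\succeq0$, and a feasible $x$ satisfies $Q(1;x)=0$ and $\beta(\|Lx\|^2-\rho)=0$, then $\alpha=\varphi(\rho)$.*

*Proof* (i) If $x\in S(\rho)$, then $\sqrt{\rho_k/\rho}\,x$ is feasible for $\rho_k$, so $\limsup\varphi(\rho_k)\le\varphi(\rho)$. The sequence $\{x_k\}$ is bounded and its cluster points are feasible for $\rho$. Both claims follow.

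(ii) The S-lemma [13] states that if a quadratic $g$ is nonnegative wherever a quadratic $q$ is nonpositive, and $q$ takes a negative value, then $g+\beta q\ge0$ for some $\beta\ge0$. Apply it to $g=f_1-\varphi(\rho)f_2$ and $q=\|Lx\|^2-\rho$. By (2.2), a feasible $x$ is optimal exactly when $Q(1;x)=0$ and $\beta q(x)=0$. Since such an $x$ exists and $h\perp\ker H$, the equation $Q(1;x)=0$ is equivalent to $Hx+h=0$. Injectivity follows from the boundedness of $S(\rho)$.

(iii) This is immediate from (2.2). □

Up to the normalization of the multiplier, condition (4.11) of [3] reads $H\succ0$.

### 2.2 A sufficient condition for a jump

**Definition 2** A triple $(\alpha,\beta,\rho)\in\mathbb R^3$ is *hard* if $Q\succeq0$, $Q$ has a null vector of the form $(1;x)$, and $H$ is singular. It is a *node* if $Q\succeq0$, $\dim\ker Q=2$, and the partial derivatives of $Q$, namely

$$-R_2,\qquad R_3(\rho),\qquad -\beta e_0e_0^T,$$

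restrict to linearly independent quadratic forms on $\ker Q$.

Negative $\beta$ and $\rho$ are allowed here. A node is hard and has $\beta\neq0$. The set $\Lambda=\{x:Q(1;x)=0\}$ is then a line, which we call the line of the node.

**Lemma 2** *Let $(\alpha,\beta,\rho)$ be a node with $\beta>0$ and $\rho\in\mathcal I$, whose line meets $\{\|Lx\|^2=\rho\}$ in exactly two points. These points form $S(\rho)$, and they can be labeled so that $f_2(x^+)<f_2(x^-)$. Moreover, $S(\rho')\to\{x^-\}$ as $\rho'\uparrow\rho$ and $S(\rho')\to\{x^+\}$ as $\rho'\downarrow\rho$.*

*Proof* Lemma 1 gives $\alpha=\varphi(\rho)$ and $S(\rho)=\{x^-,x^+\}$. In the basis $(1;x^\pm)$ of $\ker Q$, each of the forms $R_3(\rho)$ and $e_0e_0^T$ has two equal diagonal entries. By independence $R_2$ does not, so $f_2(x^+)\ne f_2(x^-)$.

For $\rho'$ near $\rho$ there are points $x^\pm(\rho')\in\Lambda$, tending to $x^\pm$, with $\|Lx^\pm(\rho')\|^2=\rho'$. For $x\in S(\rho')$, identity (2.2) gives

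$$-\frac{\beta(\rho'-\rho)}{f_2(x)}\le\varphi(\rho')-\varphi(\rho)\le-\frac{\beta(\rho'-\rho)}{f_2(x^\pm(\rho'))}.\tag{2.4}$$

Thus $f_2(x)\le f_2(x^+(\rho'))$ if $\rho'>\rho$, and $f_2(x)\ge f_2(x^-(\rho'))$ if $\rho'<\rho$. Now apply Lemma 1(i). □

*Remark 1* By (2.4), the one-sided derivatives of $\varphi$ at $\rho$ are $-\beta/f_2(x^\pm)$, so $\varphi$ has a concave corner there. Hence $\rho$ does not minimize $\varphi(\rho')+\mu\rho'$ for any $\mu\ge0$. For (RTLS) this means that neither $x^+$ nor $x^-$ solves the penalized problem $\min f(x)+\mu\|Lx\|^2$ of [1], whatever the penalty parameter.

## 3 An upper bound on the number of jumps

### 3.1 A pencil that detects the hard case

By Assumption 1 we can fix $\eta\ge0$ with $A_2+\eta B\succ0$. After a linear change of variables,

$$A_2+\eta B=I,\qquad B=\operatorname{diag}(s_1,\dots,s_n).$$

Let $\delta$ be the number of pairs $i<j$ with $s_i\ne s_j$. Whenever $A_2\succ0$ we take $\eta=0$, so that $\delta=\delta(L)$ for (RTLS). Since $n-r$ of the $s_i$ vanish, $\delta\le r(2n-r-1)/2$.

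With $M(t)=A_1+tB$ we have $H=M(t)-\alpha I$ for $t=\beta+\eta\alpha$. Define

$$\mathcal P(t)X=\big(M(t)X-XM(t),\ Xb_1-M(t)Xb_2\big),\qquad X\in\mathbb S^n.\tag{3.1}$$

The first component is skew-symmetric, so $\mathcal P$ is a square linear pencil of order $n(n+1)/2$. Call $t\in\mathbb R$ *exceptional* if the rank of $\mathcal P(t)$ is below its maximum over $\mathbb R$.

**Lemma 3** *(i) $X\in\ker\mathcal P(t)$ if and only if $X$ commutes with $M(t)$ and $X\Pi_\alpha h(\alpha)=0$ for each eigenvalue $\alpha$ of $M(t)$, where $\Pi_\alpha$ is its spectral projector. Thus $\mathcal P(t)$ is singular if and only if $M(t)$ has an eigenpair $(\alpha,v)$ with $v\perp h(\alpha)$.*

*(ii) There are at most $\delta+r$ exceptional values, and at most $\delta$ if $b_2=0$.*

*(iii) If $(\alpha,\beta,\rho)$ is hard, then $\mathcal P(t)$ is singular at $t=\beta+\eta\alpha$. If also $\beta\neq0$, no other hard triple has the same $t$.*

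*Proof* (i) When $X$ commutes with $M(t)$, applying $\Pi_\alpha$ to the second component of (3.1) gives $X\Pi_\alpha h(\alpha)$. A nonzero kernel element yields $v$ in the range of some $X\Pi_\alpha$. Conversely, $v$ yields $X=vv^T$.

(ii) The coefficient of $t$ is the map $X\mapsto(BX-XB,-BXb_2)$. Its first component has entries $(s_i-s_j)X_{ij}$ and therefore rank $\delta$. Its second has rank at most $r$, and vanishes if $b_2=0$. The degree of any minor of $\mathcal P(t)$ is at most the rank of this coefficient. Every exceptional value is a root of a largest minor that is not identically zero.

(iii) Singularity follows from (i), since $h\perp\ker H$. The value $t$ determines $\alpha=\lambda_{\min}(M(t))$ and $\beta=t-\eta\alpha$. Suppose two radii give hard triples, labeled so that $\beta\rho<\beta\rho'$. A null vector $(1;x)$ of $Q(\alpha,\beta,\rho)$ then satisfies $(1;x)^TQ(\alpha,\beta,\rho')(1;x)=\beta(\rho-\rho')<0$, a contradiction. □

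### 3.2 Counting the jumps

The determinant of $\mathcal P$ may vanish identically, so it is not enough to know that a jump makes $\mathcal P$ singular. We show that a jump lowers its rank.

**Theorem 1** *Under Assumptions 1 and 2, problem (RQ) has at most*

$$\delta+r\le r(2n-r+1)/2$$

*jumps in $\mathcal I$. If $b_2=0$, it has at most $\delta$. In particular, (RTLS) has at most $\delta(L)$ jumps.*

*Proof* Let $\rho_0$ be a jump, $\alpha_0=\varphi(\rho_0)$, $\beta_0$ a multiplier and $t_0=\beta_0+\eta\alpha_0$. Write $H_0,h_0$ for the corresponding $H,h$, and let $\mathcal A_0=\{x:H_0x+h_0=0\}$. There are at least two solutions, so the triple is hard. Since $\|Lx\|^2$ is strictly convex on $\mathcal A_0$, the midpoint of two solutions shows that

$$\min\{\|Lx\|^2:x\in\mathcal A_0\}<\rho_0.\tag{3.2}$$

If $\beta_0=0$, then $Q(\alpha_0,0,\rho)$ does not depend on $\rho$. Lemma 1 and (3.2) then give $S(\rho)=\{x\in\mathcal A_0:\|Lx\|^2\le\rho\}$ near $\rho_0$, which is continuous. Hence $\beta_0>0$. By Lemma 3, it remains to prove that $t_0$ is exceptional. Suppose it is not.

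Let $d=\dim\ker H_0$. For $t$ near $t_0$, let $V(t)\in\mathbb R^{n\times d}$ be a smooth orthonormal basis of the invariant subspace belonging to the $d$ smallest eigenvalues of $M(t)$. Consider the map

$$\ker\mathcal P(t)\to\mathbb S^d,\qquad X\mapsto V(t)^TXV(t).$$

It is onto at $t_0$, because $V(t_0)YV(t_0)^T\in\ker\mathcal P(t_0)$ for every $Y\in\mathbb S^d$. The rank of $\mathcal P$ is constant near $t_0$, so its kernel varies continuously and the map stays onto.

Every matrix in the image commutes with $V^TMV$. Hence $V^TMV=\lambda(t)I$ for a smooth function $\lambda$. A kernel element with image $I$ satisfies $XV=V$, so Lemma 3(i) yields

$$(M(t)-\lambda(t)I)V(t)=0,\qquad V(t)^Th(\lambda(t))=0.\tag{3.3}$$

Differentiating at $t_0$ gives $(B-\lambda'I)V+H_0V'=0$ and $V'^Th_0=\lambda'V^Tb_2$. Therefore

$$V(t_0)^TBx=\lambda'(t_0)\,V(t_0)^T(x+b_2)\qquad\text{for all }x\in\mathcal A_0.\tag{3.4}$$

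Now let $\rho_k\to\rho_0$, with values $\alpha_k=\varphi(\rho_k)$, multipliers $\beta_k$ and $t_k=\beta_k+\eta\alpha_k$. The $\beta_k$ are bounded because $c_1-\alpha_kc_2-\beta_k\rho_k\ge0$, and their cluster points are multipliers at $\rho_0$. The multiplier at $\rho_0$ is unique: the difference $v$ of two solutions has $Lv\ne0$, and $v^THv=0$ determines $\beta$. Thus $\beta_k\to\beta_0$ and $t_k\to t_0$.

We have $\alpha_k\le\lambda(t_k)$. Suppose that the inequality is strict along a subsequence, and take $x_k\in S(\rho_k)$. By (3.3),

$$0=V(t_k)^T(H_kx_k+h(\alpha_k))=(\lambda(t_k)-\alpha_k)\,V(t_k)^T(x_k+b_2).$$

By (3.4), a cluster point $\bar x\in S(\rho_0)$ of this subsequence satisfies $V(t_0)^TB\bar x=0$. It therefore minimizes $\|Lx\|^2$ on $\mathcal A_0$, and (3.2) gives $\|L\bar x\|^2<\rho_0$. This contradicts $\beta_0>0$.

So $\alpha_k=\lambda(t_k)$ for large $k$, and $H_k$ has the same rank as $H_0$. The pseudoinverses $H_k^\dagger$ then converge to $H_0^\dagger$, and

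$$S(\rho_k)=\{x=-H_k^\dagger h(\alpha_k)+V(t_k)u:\ u\in\mathbb R^d,\ \|Lx\|^2=\rho_k\}.$$

In the variable $u$, these are level sets of quadratics that converge to a strictly convex quadratic. By (3.2) the limiting level exceeds the minimum. Hence $S(\rho_k)\to S(\rho_0)$ for every sequence $\rho_k\to\rho_0$, although $\rho_0$ is a jump. □

*Remark 2* For the trust region problem ($f_2\equiv1$, $r=n$) we have $b_2=0$ and $\delta=0$, so there are no jumps. In general, if $\det\mathcal P\not\equiv0$, all candidates for jumps are obtained from the real eigenvalues of the single pencil (3.1).

## 4 Instances with prescribed jumps

We now construct data with as many nodes as Lemma 3 permits. We first choose diagonal blocks that take turns carrying the smallest eigenvalue. We then couple them in one direction only, which makes the conditions for a node linear in each new coupling. Finally we restore symmetry by a graded scaling.

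### 4.1 The diagonal blocks

Let $B=\operatorname{diag}(s_1,\dots,s_n)$, and call $s_i$ the value of the index $i$. A *star* is a set of indices consisting of a *head* and $\ell\ge0$ *leaves*, where the leaves have a common value different from that of the head. We treat two cases together.

**Case TLS.** An orthogonal change of variables makes $B$ diagonal. Put $\nu=\delta(L)$ and suppose $\nu\ge1$. Take a largest family of disjoint pairs of indices with unequal values. Each pair is a star, and the unpaired indices have a common value. If that value occurs in some pair, add them all to that pair as leaves. Otherwise at most one index is unpaired, since two unpaired indices and a pair could be rearranged into two pairs. If this index has value zero, exchange it with a member of a pair.

**Case RQ.** A linear change of variables gives $B=\operatorname{diag}(1,2,\dots,r,0,\dots,0)$. Put $\nu=r(2n-r+1)/2$. Use the stars $\{1,r+1,\dots,n\},\{2\},\dots,\{r\}$, with heads $1,\dots,r$.

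In both cases we have a partition into stars $I_1,\dots,I_q$ in which the one-element stars have distinct nonzero values. Let $B_k$ be the restriction of $B$ to $I_k$. For $\kappa_k>0$, let $\sigma_k$ be the Rayleigh quotient of $B_k$ at the vector with entry $1$ at the head and $\kappa_k$ at the leaves. Choose the $\kappa_k$ so that the $\sigma_k$ are distinct. Number the stars so that $\sigma_1>\dots>\sigma_q$, and order the coordinates accordingly.

Let $d_k$ be the number of pairs of indices in $I_1\cup\dots\cup I_k$ that have unequal values and meet $I_k$, increased by one in Case RQ. Then $\sum_kd_k=\nu$.

Fix distinct numbers $\rho_1,\dots,\rho_\nu$, each positive or smaller than $-\|B\|$. The negative ones will absorb exceptional values that should not produce jumps.

**Lemma 4** *There are symmetric matrices $G_k$ indexed by $I_k$, a partition of $\{1,\dots,\nu\}$ into sets $J_k$ of size $d_k$, and distinct points $p_j=(\alpha_j,\beta_j)$ with the following properties, where $K_k(\alpha,\beta)=G_k+\beta B_k-\alpha I$.*

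*(i) The entries of $G_k$ between the head and a leaf equal some $-\zeta_k\ne0$, and those between two different leaves vanish. The diagonal entries $g_1,\dots,g_n$ of all the blocks are distinct, and $g_i>0$ whenever $s_i=0$.*

*(ii) $\alpha_j+\beta_j\rho_j=0$ and $\beta_j\rho_j>0$.*

*(iii) For $j\in J_k$, the matrix $K_k(p_j)$ is singular and positive semidefinite, and $K_l(p_j)\succ0$ for $l\ne k$.*

*Proof* The numbers $\tau_j=1/\rho_j$ lie in the interval on which $I+\tau B\succ0$. Choose further points $\hat\tau_1<\dots<\hat\tau_{q-1}$ of this interval that divide them, from left to right, into groups of sizes $d_1,\dots,d_q$. This defines the $J_k$. Put

$$\gamma_1=1,\qquad\gamma_{k+1}=\gamma_k\frac{1+\sigma_{k+1}\hat\tau_k}{1+\sigma_k\hat\tau_k},\qquad \bar\mu_k(\tau)=\frac{\gamma_k}{1+\sigma_k\tau}.$$

The ratio $\bar\mu_{k+1}/\bar\mu_k$ is strictly increasing and equals $1$ at $\hat\tau_k$. So $\bar\mu_k(\tau_j)>\bar\mu_l(\tau_j)$ for $j\in J_k$ and $l\ne k$.

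Let $a$ be the head of $I_k$, and define $G_k$ by

$$x^TG_kx=-\gamma_k\|x\|^2+N\sum_{i\text{ leaf}}(x_i-\kappa_kx_a)^2.$$

As $N\to\infty$, the number $\mu_k(\tau)=-\lambda_{\min}(G_k,I+\tau B_k)$ tends to $\bar\mu_k(\tau)$. Also, in each star with leaves the diagonal entries tend to $+\infty$, and these stars contain all indices of value zero. Fix $N$ so large that these entries are positive, and that $\mu_k(\tau_j)$ is positive and exceeds $\mu_l(\tau_j)$ for $j\in J_k$, $l\ne k$. A small change of the diagonals makes the $g_i$ distinct and preserves these inequalities.

For $j\in J_k$ set $\alpha_j=-\mu_k(\tau_j)$ and $\beta_j=\tau_j\mu_k(\tau_j)$. Then $K_l(p_j)=G_l+\mu_k(\tau_j)(I+\tau_jB_l)$, and (ii) and (iii) follow. The points are distinct by (ii). □

### 4.2 A triangular model

Let $T(\alpha,\beta,\rho)$ be the block lower triangular matrix of order $n+1$ whose diagonal blocks, numbered $0,\dots,q$, are

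$$-\alpha-\beta\rho,\quad K_1,\quad\dots,\quad K_q.$$

The part of block row $k$ to the left of the diagonal is

$$W_k(\alpha)=W_k-\alpha\xi_kE_k.$$

Here $W_k$ is a free real matrix, and $E_k$ has a single entry $1$, in the row of the head and in column $0$. The scalar $\xi_k$ is zero in Case TLS and free in Case RQ. Let $\omega_k$ denote these free parameters, and let $\omega=(\omega_1,\dots,\omega_q)$. Let $U_k(\alpha,\beta)$ consist of block rows $1,\dots,k$ and block columns $0,\dots,k$ of $T$.

Fix a star $I_k$ with head $a$ and $\ell$ leaves of value $s$. If $\ell=0$, put $s=-1$. We use the coordinates

$$y=s\beta-\alpha,\qquad w=s_a\beta-\alpha,$$

and put $\pi(y)=\prod_{i\text{ leaf}}(y+g_i)$. The diagonal of $K_k$ is $g_a+w$ at the head and $g_i+y$ at a leaf. Over $\mathbb C$, the matrix $K_k$ is singular exactly on the curve

$$\Gamma_k:\qquad w=w_k(y):=-g_a+\sum_{i\text{ leaf}}\frac{\zeta_k^2}{y+g_i},\qquad\pi(y)\ne0.$$

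Its kernel there is spanned by the vector $v(y)$ with $v_a=1$ and $v_i=\zeta_k/(y+g_i)$. Indeed, this follows by elimination if $\pi(y)\neq0$. If $y=-g_i$ for a leaf $i$, then row $i$, the other leaf rows and the head row successively force a null vector to vanish.

The points $p_j$, $j\in J_k$, lie on $\Gamma_k$ and so have distinct coordinates $y_j$. On $\Gamma_k$ near these points, $U_{k-1}$ has a unique null vector $z(y)$ with $z_0=1$, by Lemma 4(iii). For $k=1$ we take $z=1$. Put

$$\psi_k(y)=v(y)^TW_k(\alpha)z(y).$$

**Lemma 5** *The parameters $\omega$ can be chosen so that, for each $k$:*

*(i) $\psi_k$ has a simple zero at $y_j$ for every $j\in J_k$;*

*(ii) with $\omega_1,\dots,\omega_{k-1}$ fixed at their chosen values, the linear map $\omega_k\mapsto(\psi_k(y_j))_{j\in J_k}$ is onto $\mathbb R^{d_k}$;*

*(iii) $U_k$ has full row rank at every point of $\mathbb C^2$ other than the $p_j$ with $j\in J_1\cup\dots\cup J_k$.*

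*Proof* We use induction on $k$. For $k=1$ the matrix $U_0$ has no rows, and below $\Delta=\Delta_0=1$ and $\bar\ell=0$.

By the induction hypothesis and Lemma 4(iii), $U_{k-1}$ has full row rank on all of $\Gamma_k$. On this curve its $(i,i)$ entry is

$$g_i+(1-\theta_i)y+\theta_iw_k(y),\qquad\theta_i=\frac{s_i-s}{s_a-s}.$$

Multiply each row with $\theta_i\ne0$ by $\pi(y)$. The result is a polynomial matrix $Z(y)$ whose row $i$ has degree at most

$$\ell_i=\begin{cases}1,&s_i=s,\\ \ell,&s_i=s_a,\\ \ell+1,&\text{otherwise.}\end{cases}$$

This includes column $0$ in Case RQ. There $\alpha$ appears only in rows of earlier heads, which are of the third kind, and

$$\pi\alpha=\pi\,\frac{sw_k(y)-s_ay}{s_a-s}\tag{4.1}$$

is a polynomial of degree exactly $\ell+1$, since $s_a\ne0$.

Observe that $\ell_i$ counts the indices of $I_k$ whose value differs from $s_i$. With $\bar\ell=\sum_i\ell_i$, we therefore have $d_k=\bar\ell+\ell$ in Case TLS and $d_k=\bar\ell+\ell+1$ in Case RQ.

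Let $Z_0$ be $Z$ without column $0$. A principal submatrix of $T$ on indices of a single value is lower triangular, since two such indices in one star are leaves. This has two consequences.

First, $Z_0(-g_j)$ is nonsingular for every leaf $j$ of $I_k$. Its rows with $s_i\ne s$ are nonzero multiples of the corresponding unit vectors. Its principal submatrix on $\{i:s_i=s\}$ is triangular with diagonal entries $g_i-g_j\ne0$. Hence $Z(y)$ has full row rank for every $y\in\mathbb C$.

Second, the matrix whose row $i$ is the coefficient of $y^{\ell_i}$ in row $i$ of $Z_0$ is nonsingular. Its rows with $s_i\ne s_a$ are $1-\theta_i\neq0$ times the corresponding unit vectors. Its principal submatrix on $\{i:s_i=s_a\}$ is triangular with diagonal entries $g_i-g_a\ne0$.

Let $\Delta(y)$ be the vector of signed maximal minors of $Z$. Then $Z\Delta=0$, and $\Delta_0=\det Z_0$ has degree exactly $\bar\ell$. Near the $y_j$ we have $\pi\Delta_0\neq0$ and $z=\Delta/\Delta_0$, so $\psi_k=\Psi/(\pi\Delta_0)$ with

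$$\Psi=\pi v^TW_k\Delta-\xi_k\pi\alpha\Delta_0.$$

The entries of $\pi v$ form a basis of the polynomials of degree at most $\ell$. By Lemma A in the Appendix, the first term of $\Psi$ therefore ranges over all real polynomials of degree at most $\bar\ell+\ell$. In Case RQ, the polynomial $\pi\alpha\Delta_0$ has degree exactly $\bar\ell+\ell+1$ by (4.1). So in both cases $\Psi$ ranges over all real polynomials of degree at most $d_k$. This proves (ii). Choosing $\omega_k$ so that

$$\Psi(y)=\prod_{j\in J_k}(y-y_j)$$

gives (i).

For (iii), consider a nonzero left null vector of

$$U_k=\begin{pmatrix}U_{k-1}&0\\ W_k(\alpha)&K_k\end{pmatrix}.$$

If its last block vanishes, then $U_{k-1}$ is rank deficient and the induction hypothesis applies. Otherwise the point lies on $\Gamma_k$, and the last block is a nonzero multiple of $v(y)$. Multiplying the first block column by $\Delta(y)$ gives $\Psi(y)=0$, so the point is some $p_j$ with $j\in J_k$. □

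### 4.3 Restoring symmetry

**Proposition 1** *For all small $\varepsilon>0$ there are symmetric matrices $R_1,R_2$, with $R_2=I$ in Case TLS, such that:*

*(i) for each $j$ there is a node $(\alpha_j(\varepsilon),\beta_j(\varepsilon),\rho_j)$ with $\beta_j(\varepsilon)\rho_j>0$, whose line converges as $\varepsilon\to0$ to a line through the origin not contained in $\ker L$;*

*(ii) $R_2\succ0$, Assumption 2 holds, and $\mathcal P(0)$ is nonsingular.*

*Proof* Let $Q_\varepsilon$ be the symmetric matrix that has the diagonal blocks of $T$ and the blocks $\varepsilon^{k-l}T_{kl}$ for $k>l\ge0$. It has the form $R_1-\alpha R_2+\beta R_3(\rho)$ with $c_1=0$, $c_2=1$ and $A_2=I$. The vector $b_2$ has entry $\varepsilon^k\xi_k$ at the head of $I_k$ and is zero elsewhere.

Let $D=\operatorname{diag}(1,\varepsilon I,\dots,\varepsilon^qI)$ and $T_\varepsilon=D^{-1}Q_\varepsilon D$. This matrix agrees with $T$ on and below the block diagonal, and has the blocks $\varepsilon^{2(k-l)}T_{kl}^T$ above it. It is thus polynomial in $\varepsilon$, with $T_0=T$.

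(i) Let $j\in J_k$ and let $a$ be the head of $I_k$. Deleting rows and columns $0,a$ from $T(p_j,\rho_j)$ leaves a block triangular matrix with positive definite diagonal blocks. So near $(p_j,\rho_j)$, for small $\varepsilon$ and for $\omega$ near the value in Lemma 5, the $2\times2$ Schur complement $\Sigma$ of $T_\varepsilon$ on the indices $0,a$ is smooth. Put

$$\Phi_j=(\Sigma_{00},\Sigma_{aa},\Sigma_{a0}).$$

At $\varepsilon=0$, forward substitution gives

$$\Sigma_{00}=-\alpha-\beta\rho,\qquad\Sigma_{aa}=w-w_k(y),\qquad\Sigma_{a0}=\psi_k(y)\ \text{ on }\Gamma_k.\tag{4.2}$$

To check the last identity, take the vector $u$ with $u_0=1$, $u_a=0$ and $(Tu)_i=0$ for $i\ne0,a$. Its blocks $0,\dots,k-1$ form $z(y)$. Multiplying block $k$ of $Tu$ by $v^T$, and using $v^TK_k=0$, gives $(Tu)_a=\psi_k(y)$.

Thus $\Phi_j=0$ at the point supplied by Lemmas 4 and 5. We need two facts about derivatives at that point.

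*The map $(\Phi_1,\dots,\Phi_\nu)$ has surjective derivative with respect to $(p_1,\dots,p_\nu,\omega)$.* The first two components of $\Phi_j$ do not depend on $\omega$. Their Jacobian in $(\alpha,\beta)$ is

$$\begin{pmatrix}-1&-\rho_j\\-v^Tv&v^TB_kv\end{pmatrix},$$

which is nonsingular because $B_k+\rho_jI$ is definite. The third component, for $j\in J_k$, involves $\omega$ only through $\omega_1,\dots,\omega_k$. Hence the derivative of the third components in $\omega$ is block triangular, and its diagonal blocks are onto by Lemma 5(ii).

*Each $\Phi_j$ has nonsingular Jacobian in $(\alpha,\beta,\rho)$.* We have $\partial_\rho\Phi_j=(-\beta_j,0,0)\neq0$. In the $(\alpha,\beta)$-plane, the kernel of the differential of $\Sigma_{aa}$ is the tangent of $\Gamma_k$. Along this tangent $\Sigma_{a0}$ has nonzero derivative, by Lemma 5(i).

By the first fact and the implicit function theorem, there are $p_j(\varepsilon)$ and $\omega(\varepsilon)$, tending to the chosen values, for which all the $\Phi_j$ vanish with the radii $\rho_j$ unchanged. The second fact persists for small $\varepsilon$.

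Now return to $Q_\varepsilon$. Its submatrix without the indices $0,a$ tends to a positive definite block diagonal matrix. Its Schur complement is symmetric, with entries $\Sigma_{00}$, $\Sigma_{aa}$ and $\varepsilon^k\Sigma_{a0}$, and so vanishes at $(p_j(\varepsilon),\rho_j)$. There $Q_\varepsilon$ is positive semidefinite with a two-dimensional kernel.

Let $Y$ be the basis of this kernel whose rows $0,a$ form the identity. The derivative of the Schur complement in a direction $\dot Q$ is $Y^T\dot QY$. So the second fact is exactly the independence required of a node. The columns of $Y$ tend to $e_0$ and to $v(y_j)$ padded with zeros. Finally $Lv(y_j)\ne0$, because $v$ has no zero entry on $I_k$ and every star contains an index of nonzero value.

(ii) Clearly $R_2\to I$. If $r<n$, let $F$ consist of the unit vectors with $s_i=0$. Then $F^TA_1F$ tends to a diagonal matrix with entries $g_i>0$. The right side of (2.1) is therefore positive, while its left side is at most $c_1/c_2=0$.

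Suppose that $\mathcal P(0)$ is singular along a sequence $\varepsilon\to0$. By Lemma 3(i), the last $n$ rows of $Q_\varepsilon$, and hence of $T_\varepsilon$, are dependent at a point $(\alpha,0)$ with $\alpha$ an eigenvalue of $A_1$. These eigenvalues are bounded. In the limit, $U_q$ is rank deficient at a point with $\beta=0$. This contradicts Lemma 5(iii), since all $\beta_j\ne0$. □

### 4.4 The possible sets of jumps

We can now describe the jump sets completely.

**Theorem 2** *Let $L\in\mathbb R^{r\times n}$ have rank $r\ge1$, let $m\ge n$, and let $J\subset(0,\infty)$.*

*(i) $J$ is the set of jumps of an instance of (RTLS) with this $L$, with $A\in\mathbb R^{m\times n}$, and satisfying Assumption 2, if and only if $|J|\le\delta(L)$.*

*(ii) $J$ is the set of jumps of an instance of (RQ) with this $L$, satisfying Assumptions 1 and 2, if and only if $|J|\le r(2n-r+1)/2$.*

*In both cases, when the bound holds and $\chi<2$ is given, the instance can be chosen with $R_2\succ0$ and with the following properties.*

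*(a) For every positive $\rho\notin J$ we have $H\succ0$, and the solution is unique.*

*(b) At each $\rho\in J$ there are exactly two solutions $x^-,x^+$. They are the left and right limits of the path, and*

$$f_2(x^+)<f_2(x^-),\qquad\|L(x^+-x^-)\|>\chi\sqrt\rho.$$

*(c) All sufficiently close instances of the same class, with the same $L$, satisfy both assumptions and have exactly $|J|$ jumps.*

*In (i) one may also require that $A$ has full column rank and that $Ax=b$ is consistent.*

*Proof* Necessity is Theorem 1. If $\delta(L)=0$ in (i), then $r=n$ and $J=\emptyset$. Take $A=\operatorname{diag}(1,\dots,n)$ and $b=(1;\dots;1)$, padded with zero rows. By Lemma 3 the pencil $\mathcal P$ is everywhere nonsingular, so there is no hard triple and all claims hold.

Otherwise, complete $J$ to a list $\rho_1,\dots,\rho_\nu$ by distinct numbers below $-\|B\|$, and apply Proposition 1. For $\rho_j\in J$ and small $\varepsilon$, the line of the node meets $\{\|Lx\|^2=\rho_j\}$ in exactly two points. These tend to $\pm\sqrt{\rho_j}\,v/\|Lv\|$, where $v$ spans the limiting line. Lemma 2 now gives (b).

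Since $\mathcal P(0)$ is nonsingular, the exceptional values are the real roots of $\det\mathcal P$. By Lemma 3 there are at most $\nu$ of them, and the $\nu$ nodes supply $\nu$ distinct ones. By Lemma 3(iii), every hard triple is therefore one of these nodes. This proves (a), and Lemma 1(i) shows that there are no jumps outside $J$.

Each node is a zero of a symmetric $2\times2$ Schur complement with nonsingular Jacobian in $(\alpha,\beta,\rho)$. By the implicit function theorem, all $\nu$ nodes persist under small changes of the data. The signs of $\beta_j$ and $\rho_j$, the two intersection points and the properties in Proposition 1(ii) persist as well. The preceding argument then applies to the perturbed instance, which proves (c).

It remains to express the data of Case TLS as a least squares problem. Subtracting $\lambda_{\min}(R_1)I$ from $R_1$ changes $f$ by a constant and affects neither $S$, nor (2.1), nor $\mathcal P$. The new $R_1$ is positive semidefinite of rank at most $n$. Hence $R_1=(-b\ \ A)^T(-b\ \ A)$ for some $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. A nonzero null vector of $A$ would be an eigenvector of $A_1=A^TA$ orthogonal to $b_1=-A^Tb$, making $\mathcal P(0)$ singular. So $A$ is invertible. For $m>n$, append zero rows. □

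For the $(n-1)\times n$ first-difference matrix, $L^TL$ is an irreducible tridiagonal matrix and so has distinct eigenvalues. We obtain the following consequence.

**Corollary 1** *Let $m\ge n\ge2$ and let $L$ be the first-difference matrix. Under Assumption 2, the RTLS solution set jumps at most $n(n-1)/2$ times. This number is attained on a nonempty open set of data $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$, and any $n(n-1)/2$ distinct positive radii are the jumps of some instance.*

## A Appendix

The following fact belongs to the theory of minimal polynomial bases, due to Forney [4]. We include a proof for completeness.

**Lemma A** *Let $Z(y)$ be a real $k\times(k+1)$ polynomial matrix of full row rank at every $y\in\mathbb C$. Suppose that row $i$ has degree at most $\ell_i\le\ell+1$, and that the coefficient vectors of $y^{\ell_i}$ in the respective rows are linearly independent. Let $\Delta$ be the vector of signed maximal minors of $Z$, and let $\bar\ell=\sum_i\ell_i$. Then, as $u$ ranges over the real polynomial vectors of degree at most $\ell$, the product $u^T\Delta$ ranges over all real polynomials of degree at most $\bar\ell+\ell$.*

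*Proof* The entries of $\Delta$ have degree at most $\bar\ell$. So it suffices to show that the map $u\mapsto u^T\Delta$ has rank $\bar\ell+\ell+1$.

Over $\mathbb R(y)$, the equation $u^T\Delta=0$ holds exactly when $u^T=c^TZ$ for a rational vector $c$, which is then unique. If $c$ had a pole at $y_0\in\mathbb C$, its leading Laurent coefficient would be a left null vector of $Z(y_0)$. Hence $c$ is polynomial.

The independence of the leading coefficients gives $\deg u=\max_i(\deg c_i+\ell_i)$. The kernel therefore has dimension $\sum_i(\ell+1-\ell_i)=k(\ell+1)-\bar\ell$. Subtracting this from $(k+1)(\ell+1)$ gives the required rank. □
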